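# Which Minima Can FedCross Keep? Moment Stability via Lowest-Similarity Cross-Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedCross is a Federated Learning (FL) scheme that trains $K$ middleware models and fuses each with one collaborative model, using weights $\alpha$ and $1-\alpha$. It was designed to settle in minima that are flat for all clients, but which minima it can settle in has not been characterized. We answer this question for minima shared by all clients, when $\alpha$ is close to one and the linearized training maps are invertible and irreducible. Under the default lowest similarity strategy, the almost sure growth rate of the error approaches the $p$-th moment growth rate of a single model, where
$$p=\frac{\log K}{\log(1/(1-\alpha))}.$$
This holds uniformly in $K$ and in every dimension, and no selection strategy is asymptotically stricter. The in-order and highest similarity strategies give $p=0$ for every $K$. Consequently, lowest similarity limits the sharpness of each group of clients, while the other two strategies do not. It is at least as selective as FedAvg when $p\ge1$, and for every $p<1$ it accepts some minima that FedAvg rejects.

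## I. Introduction

In FL, clients train a common model without exchanging their data. The classic FedAvg method [2] averages all uploaded models in each round. Hu et al. [1] proposed FedCross, which keeps $K$ middleware models, sends them to random clients, and moves each slightly towards one collaborative model. The collaborator is chosen in a fixed order, by highest similarity, or by lowest similarity. Their best results use lowest similarity with $\alpha=0.99$, and they attribute the gain over FedAvg to convergence into flatter valleys.

The convergence theorem of [1] cannot test this explanation. It concerns the in-order strategy on strongly convex losses, where there is only one valley. For Stochastic Gradient Descent (SGD), the choice between valleys is commonly studied through dynamical stability, since an algorithm cannot stay at a minimum that repels it. Moment stability is known to force flatness [3]–[5]. However, actual SGD trajectories obey the weaker criterion given by the Lyapunov exponent [6].

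As a motivating example, consider a one-dimensional minimum at which a tenth of the clients multiply the error by $-9$, while the others multiply it by $0.7$. This minimum is very sharp for the first group. FedAvg still converges to it, because the mean multiplier is $-0.27$. A single model passed between random clients also converges, because the mean logarithm of the absolute multiplier is about $-0.10$. When $\alpha$ is close to one, FedCross looks like $K$ almost independent copies of that single model. This raises the question: *can such a weak coupling change which minima are stable, and does the choice of collaborator matter?*

We show that both answers are yes. Under lowest similarity, a model that is thrown out of the valley attracts all the others, so rare excursions are passed on instead of being forgotten. This paper makes three contributions:

- We determine the stability exponent of all three FedCross strategies as $\alpha\to1$, uniformly in $K$. Lowest similarity turns $p$-th moment stability into an almost sure criterion, ranging from the Lyapunov exponent ($p=0$) to the joint spectral radius ($p=\infty$).
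- We prove that every selection strategy lies between the in-order and lowest similarity strategies. The proofs allow non-commuting Hessians, negative multipliers, nonlinear losses and sampling without replacement.
- We derive a sharpness bound for each client group, and we identify $K(1-\alpha)\approx1$, on a logarithmic scale, as the point where FedCross becomes at least as selective as FedAvg.

Section II gives the background. Section III proves the stability theorem. Section IV develops its consequences and limitations, and Section V concludes.

## II. Preliminaries and Related Work

### A. Preliminaries

Let $w^\star\in\mathbb R^d$ be a minimum shared by all clients, and put $\varepsilon=1-\alpha$. Write the $i$-th middleware model after round $t$ as $w^\star+x_i(t)$. In round $t$, this model undergoes a random local training map $\Phi_{i,t}$, determined by its client and mini-batches at a constant learning rate. FedCross performs
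$$
y_i(t)=\Phi_{i,t}\big(w^\star+x_i(t-1)\big)-w^\star,\qquad
x_i(t)=\alpha\, y_i(t)+\varepsilon\, y_{j_t(i)}(t). \tag{1}
$$

A *strategy* chooses the collaborators $j_t(i)\ne i$ using any information available so far. Its *in-degree* is the largest number of models that choose the same collaborator in one round. The three strategies of [1] are as follows.

- **In-order:** $j_t$ is a cyclic shift of the indices.
- **Highest similarity:** $j_t(i)$ is the most similar uploaded model. We let perfectly similar models choose one another cyclically.
- **Lowest similarity:** $j_t(i)$ is the least similar uploaded model.

All other ties are broken arbitrarily. Similarity means either standard cosine similarity, the measure named in [1], or negative Euclidean distance. For cosine similarity we assume $d\ge2$ and $w^\star\neq0$.

We measure the error by $M_t=\max_i|x_i(t)|$, which also bounds the error of the deployed average model. The minimum is *attracting* if, for every $r>0$, the probability that $\sup_tM_t\le r$ and $M_t\to0$ tends to one as $M_0\to0$. It is *repelling* if there is $r>0$ such that, from every start with $M_0>0$, almost surely $M_t>r$ for some $t$.

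### B. Related Work on Stability and Model Mixing

The closest work falls into three categories.

The *stability-based analyses* relate the curvature of a minimum to the behavior of SGD near it. Wu, Ma and E [3] and Wu, Wang and Su [5] study second moments, and Ma and Ying [4] study higher moments. Chemnitz and Engel [6] prove, under a regularity condition, that the Lyapunov exponent decides which minima SGD can reach. For local and decentralized SGD, flatness has also been explained through implicit regularization [7], [8]. In these works, the mixing does not depend on the models.

The *state-dependent averaging methods* let agents move towards distant peers. Függer and Nowak [9] prove dimension-free contraction for such a rule, and Verma et al. [10] use maximal dissent gossip for convex optimization. Their results concern convergence rather than the choice among minima.

The *coupled multiplicative models* come from statistical physics. Weak-coupling asymptotics are known rigorously for two positive scalar components [11]. Sparse random coupling and global coupling of many components are studied in [12], [13]. The nearest precursor of our formula is due to Malcai, Biham and Solomon [14]. They consider $N$ positive scalars kept above $c$ times their mean. By a heuristic calculation supported by simulations, they find a power law with exponent about $\log N/\log(N/c)$ for small $c$. The counting heuristic in Section III-A is of the same kind.

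FedCross has no imposed floor and no positivity. Its errors are vectors, and the contribution of an adaptively chosen collaborator can cancel them. To our knowledge, the growth rate of such a system has not been determined before.

## III. Our Stability Analysis

### A. Overview

The following heuristic explains the value of $p$. Suppose that all models choose the model with the largest error $M$. Each then receives an error of order $\varepsilon M$, so these errors contribute about $K\varepsilon^qM^q$ to $\sum_i|x_i|^q$. For $q>p$ this is negligible. For $q<p$ it exceeds $M^q$, so the sum has many small terms and should grow at its expected rate.

The first half of this argument gives the upper bound directly. The lower bound is harder, since later aggregations may cancel an error of order $\varepsilon M$. We show that a model which repeats the training history of the leading model receives contributions that add up (Lemma 8). A counting argument then amplifies these errors (Lemma 7).

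### B. Notations and Assumptions

Let $\mathcal F_t$ be the history up to the end of round $t$.

**Assumption 1 (Shared minimum).** Uniformly over the local training maps, $\Phi(w^\star+x)=w^\star+A_\Phi x+o(|x|)$ for matrices $A_\Phi$.

This holds when finitely many $C^2$ sample losses are all stationary at $w^\star$. For $E$ local steps with learning rate $\eta$, the matrix $A_\Phi$ is a product of $E$ factors $I-\eta H$, where $H$ is a mini-batch Hessian. Let $A_{i,t}$ be the matrix of $\Phi_{i,t}$.

**Assumption 2 (Sampling).** The array $(A_{i,t})_{i\le K}$ is independent of $\mathcal F_{t-1}$. Each entry has a fixed law $\mu$, and each pair of entries is within total variation distance $1/K$ of $\mu\otimes\mu$.

This covers independent sampling. It also covers the sampling and shuffling of $K$ out of $N\ge K$ clients used in [1], since two independent draws coincide with probability $1/N$. In that case, keeping $\mu$ fixed means keeping the proportions of client types fixed.

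**Assumption 3 (Irreducibility).** All matrices in the support of $\mu$ satisfy $\|A\|,\|A^{-1}\|\le B$, and they have no common invariant subspace other than $0$ and $\mathbb R^d$.

Let $\Pi_n$ be a product of $n$ independent matrices with law $\mu$. For $0<q<\infty$, define
$$
\lambda_q=\lim_n\frac{\log\mathbb E\|\Pi_n\|^q}{qn},\qquad
\lambda_0=\lim_n\frac{\mathbb E\log\|\Pi_n\|}{n},\qquad
\lambda_\infty=\lim_n\frac{\log\operatorname{ess\,sup}\|\Pi_n\|}{n}.
$$
By subadditivity, each limit exists and equals the infimum. A single linearized model is exponentially stable in the $q$-th moment exactly when $\lambda_q<0$. We use one result on random matrix products [15], [16, Theorem 4.28]: under Assumption 3,
$$
\tfrac1n\mathbb E\log|\Pi_nx|\to\lambda_0\quad\text{uniformly over unit vectors }x. \tag{2}
$$

Write $\Pi_i(t,n)=A_{i,t+n}\cdots A_{i,t+1}$. A *word* is a finite sequence of matrices from the support of $\mu$. Let $P=I$ for Euclidean distance, and let $P$ be the orthogonal projection onto $(w^\star)^\perp$ for cosine similarity. In both cases $P\neq0$.

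We always take $\varepsilon\le1/(4B)$. Constants may depend on $\mu$, $P$ and the parameters fixed in a statement. They never depend on $K$, $\varepsilon$ or the current state.

### C. Proofs of Key Lemmas

#### 1) Lemmas for all strategies

**Lemma 1 (Local form).** For each $\varepsilon$ there is a radius $r>0$ such that every round starting from $M_{t-1}\le r$ satisfies
$$
|y_i(t)-A_{i,t}x_i(t-1)|\le\varepsilon|x_i(t-1)|. \tag{3}
$$
In such a round, the lowest similarity strategy satisfies
$$
|P(y_{j_t(i)}-y_i)|\ge\max_j|P(y_j-y_i)|-\varepsilon\max_j|y_j|, \tag{4}
$$
and the other two strategies have in-degree at most $3^d$.

*Proof:* Inequality (3) follows from Assumption 1, and (4) is immediate for Euclidean distance. Cosine similarity ranks pairs by the distance between their normalized models. Since
$$\frac{w^\star+y}{|w^\star+y|}=\frac{w^\star+Py}{|w^\star|}+O(|y|^2),$$
inequality (4) holds when $r$ is small.

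The in-order strategy has in-degree one. For highest similarity, consider the uploaded points, normalized in the cosine case. Model $j$ is chosen by at most one model at the same point. Any two other models that choose $j$ are at least as far from each other as either is from $j$. They therefore subtend an angle of at least $60^\circ$ at $j$. Packing balls of radius $1/2$ into a ball of radius $3/2$ shows that there are at most $3^d-1$ of them. $\square$

From the first time that $M_t>r$, we modify the process by setting $y_i(t)=A_{i,t}x_i(t-1)$ in all later rounds. We also replace lowest similarity by exact maximization of $|P(y_j-y_i)|$, and highest similarity by the in-order strategy. The conclusions of Lemma 1 then hold in every round. Lemmas 2–9 refer to this modified process, with $M_0>0$. By (1) and (3),
$$
M_t/(4B)\le M_{t+1}\le 2BM_t. \tag{5}
$$

**Lemma 2 (Decoupling).** Fix $n\ge1$ and $0<q<\infty$, and let $Z_t=\sum_i|x_i(t)|^q$.

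(a) There is a constant $b_n$ such that $|x_i(t+n)-\Pi_i(t,n)x_i(t)|\le b_n\varepsilon M_t$.

(b) If the in-degree is at most $D$ and $D\varepsilon^q\le1$, then
$$\sum_i|x_i(t+n)-\Pi_i(t,n)x_i(t)|^q\le CD\varepsilon^qZ_t.$$

(c) Given $\mathcal F_t$, choose $S$ models and, for each, an event determined by its own next $n$ matrices. The number of these events that occur has conditional variance at most $(n+1)S$.

*Proof:* By (1) and (3), the one-round error $e_i(t+1)=x_i(t+1)-A_{i,t+1}x_i(t)$ satisfies
$$|e_i(t+1)|\le3B\varepsilon\big(|x_i(t)|+|x_{j_{t+1}(i)}(t)|\big).$$
The difference in (a) equals $\sum_{k=1}^n\Pi_i(t+k,n-k)\,e_i(t+k)$, so (a) follows from (5).

In case (b), we have $\sum_i|e_i(t+1)|^q\le CD\varepsilon^qZ_t$, and hence $Z_{t+1}\le CZ_t$. The same expansion gives the claim.

For (c), Assumption 2 bounds each covariance by $n/K$, and $S\le K$. $\square$

The next lemma is a version of the standard quasi-multiplicativity argument for irreducible matrices (see Feng [17]).

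**Lemma 3 (All directions can grow).** There is $c_0\in(0,1)$ such that, for every unit vector $x$:

(a) for every matrix $T$, some word of length less than $d$ has a product $V$ with $|TVx|\ge c_0\|T\|$;

(b) $\mathbb P(|\Pi_mx|\ge c_0h)\ge c_0\,\mathbb P(\|\Pi_m\|\ge h)$ for all $m$ and $h$.

Moreover, $q\mapsto\lambda_q$ is nondecreasing and continuous on $[0,\infty]$.

*Proof:* The span of the images of $x$ under words of length at most $k$ grows strictly with $k$ until it is invariant. It therefore equals $\mathbb R^d$ for $k=d-1$. Thus $\sum_{k<d}\mathbb E|T\Pi_kx|$ is positive and continuous on the compact set $\|T\|=|x|=1$. The random variables are bounded, so for some $c\in(0,1)$,
$$\sum_{k<d}\mathbb P\big(|T\Pi_kx|\ge c\|T\|\big)\ge c .$$
This gives (a). Now take $T$ to be an independent copy of $\Pi_m$ and integrate over $\{\|T\|\ge h\}$. We obtain
$$\sum_{k<d}\mathbb P(|\Pi_{m+k}x|\ge ch)\ge c\,\mathbb P(\|\Pi_m\|\ge h).$$
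Since $|\Pi_mx|\ge B^{-d}|\Pi_{m+k}x|$, part (b) follows with $c_0=cB^{-d}/d$.

Monotonicity is Jensen's inequality, and continuity on $(0,\infty)$ follows from the convexity of $q\lambda_q$. By (b), $\mathbb E|\Pi_mx|^q\ge c_0^{1+q}\mathbb E\|\Pi_m\|^q$. Iterating over independent blocks gives the first inequality in
$$
\frac{\log(c_0^{1+q}\,\mathbb E\|\Pi_m\|^q)}{qm}\le\lambda_q\le\frac{\log\mathbb E\|\Pi_m\|^q}{qm}.
$$
Let $q\to\infty$ in the first inequality and $q\to0$ in the second, and then let $m\to\infty$. This proves continuity at both ends. $\square$

**Lemma 4 (Upper bound).** Let $0<q<\infty$ and $v>\lambda_q$. If the in-degree is at most $D$ and $D\varepsilon^q$ is small enough, then
$$\mathbb E\sup_t\,(e^{-vt}M_t)^q\le CKM_0^q .$$
If $v>\lambda_\infty$ and $\varepsilon$ is small enough, then $M_t\le Ce^{vt}M_0$ for every strategy.

*Proof:* Take $v'\in(\lambda_q,v)$ and $m$ with $2^{q+1}\mathbb E\|\Pi_m\|^q\le e^{qv'm}$. By Lemma 2(b),
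$$\mathbb E[Z_{t+m}\mid\mathcal F_t]\le\big(2^q\,\mathbb E\|\Pi_m\|^q+CD\varepsilon^q\big)Z_t\le e^{qv'm}Z_t .$$
Hence $\mathbb EZ_t\le Ce^{qv't}KM_0^q$. Bounding the supremum by $\sum_te^{-qvt}Z_t$ proves the first claim. The second follows from $M_{t+m}\le(\operatorname{ess\,sup}\|\Pi_m\|+b_m\varepsilon)M_t$ with $m$ large. $\square$

For a target rate $v$, define the *gain* $\Gamma(t,s)=\log(M_s/M_t)-v(s-t)$.

**Lemma 5 (Gain criterion).** Suppose that for some finite $\bar n$, which may depend on $K$ and $\varepsilon$, every $t$ admits a stopping time $\sigma\in(t,t+\bar n]$ with $\mathbb E[\Gamma(t,\sigma)\mid\mathcal F_t]\ge0$. Then almost surely
$$\liminf_t t^{-1}\log M_t\ge v.$$
The hypothesis holds for every strategy if $v<\lambda_0$ and $\varepsilon$ is small enough.

*Proof:* Apply the stopping rule repeatedly. By (5), the successive gains are bounded, and their conditional means are nonnegative. The strong law for bounded martingale differences gives the claim along the stopping times, and (5) extends it to all times.

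For $v<\lambda_0$, use (2) to choose $m$ with $\mathbb E\log|\Pi_mx|\ge vm+\log2$ for all unit $x$. Let $|x_a(t)|=M_t$. If $b_m\varepsilon\le B^{-m}/2$, Lemma 2(a) gives $M_{t+m}\ge\frac12|\Pi_a(t,m)x_a(t)|$. Thus $\sigma=t+m$ works. $\square$

#### 2) Lemmas for the lowest similarity strategy

Throughout this part, fix $p\in(0,\infty)$ with $\lambda_p>\lambda_0$, and fix $v<\lambda_p$. We assume (4) and $K\ge\varepsilon^{-p}$.

**Lemma 6 (Bursts).** There are $m\ge1$, $u>\lambda_p$, $\theta\in(0,\frac12]$ and $q\in(0,p)$ such that $\theta e^{qm(u-v)}>1$ and
$$
\mathbb P\big(|\Pi_mx|\ge2e^{um}|x|\big)\ge2\theta\quad\text{for all }x. \tag{6}
$$

*Proof:* The range of $\log\|\Pi_m\|$ is covered by $O(m)$ unit intervals, and $\mathbb E\|\Pi_m\|^p\ge e^{p\lambda_pm}$. Hence some level $h$ satisfies
$$h^p\,\mathbb P(\|\Pi_m\|\ge h)\ge e^{p\lambda_pm}/(Cm).$$
Define $u$ and $\theta$ by $2e^{um}=c_0h$ and $2\theta=c_0\mathbb P(\|\Pi_m\|\ge h)$. Lemma 3(b) gives (6).

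By continuity, there is $s\in(0,p)$ with $\lambda_s<\lambda_p$. Markov's inequality with exponent $s$ and the choice of $h$ give, as $m\to\infty$,
$$s(u-\lambda_s)-o(1)\le\tfrac1m\log(1/\theta)\le p(u-\lambda_p)+o(1).$$
Therefore $(p-s)(u-\lambda_p)\ge s(\lambda_p-\lambda_s)-o(1)$. For large $m$, we obtain both $u>\lambda_p$ and $\log(1/\theta)<pm(u-v)$. Take $q$ slightly below $p$. $\square$

Fix these constants, call the event in (6) a *burst*, and put $L=\max(1,b_me^{-um})$.

**Lemma 7 (Amplification).** Let $h>0$ and $S\ge1$ be $\mathcal F_t$-measurable, and suppose that at least $S$ models have $|x_i(t)|\ge h$. Put
$$k^*=\Big\lfloor\frac{\log S}{qm(u-v)}\Big\rfloor .$$
Let $\tau$ be the first $n\in\{0,m,2m,\dots\}$ such that $L\varepsilon M_{t+n}>he^{un}$ or $n=k^*m$. Then
$$
\log M_{t+\tau}-v\tau\ \ge\ \min\Big\{\log\frac{h}{L\varepsilon}+(u-v)\tau,\ \ \log h+\frac{\log S}{q}\Big\}-Y, \tag{7}
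$$
where $Y\ge0$ and $\mathbb E[Y\mid\mathcal F_t]\le C_*$ for a constant $C_*$.

*Proof:* Put $h_k=he^{ukm}$, and let $S_k$ count the models with $|x_i(t+km)|\ge h_k$. Say that block $k<k^*$ *fails* if $S_k\ge\theta^kS$ and fewer than $\theta S_k$ of these models have a burst in the next $m$ rounds.

We have $\theta^kS\ge S^\kappa$, where $\kappa=1-\log(1/\theta)/(qm(u-v))>0$. By (6), Lemma 2(c) and Chebyshev's inequality, a block fails with probability at most $(m+1)\theta^{-2}S^{-\kappa}$. Hence some block fails with probability at most $CS^{-\kappa}\log S$.

If $km<\tau$, then $b_m\varepsilon M_{t+km}\le b_mh_k/L\le h_{k+1}$. By Lemma 2(a), each counted model that has a burst ends the block with norm at least $2h_{k+1}-h_{k+1}=h_{k+1}$. If no block fails, induction gives $S_k\ge\theta^kS>0$ whenever $km\le\tau$.

If the first stopping condition holds at $\tau$, the left side of (7) exceeds the first term of the minimum. Otherwise $\tau=k^*m$. Without failure, $M_{t+\tau}\ge h_{k^*}$, so the left side is at least the second term minus $m(u-v)$. With failure, (5) and $M_t\ge h$ show that it is at least $\log h-C\log S$.

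We may therefore take $Y=m(u-v)+C\log S\cdot\mathbf 1_{\text{failure}}$. Its mean is bounded because $S^{-\kappa}\log^2S$ is bounded. $\square$

Let $S(h)$ count the models with $|x_i(t)|\ge h$, and put $C_1=e^{C_*+1}$. Call the state at time $t$ *crowded* if, for some $h>0$,
$$\min\{h/(L\varepsilon),\ hS(h)^{1/q}\}\ge C_1M_t .$$
Otherwise call it *sparse*. In a crowded state, Lemma 7 already gives an expected gain of at least one.

For a sparse state, condition on $\mathcal F_t$, shift time so that $t=0$, and rescale so that $M_0=1$. The aggregation rule and inequalities (3) and (4) are unchanged by rescaling. Sparsity gives $S(h)\le(C_1/h)^q$ for all $h\ge C_1L\varepsilon$.

Define uncoupled copies of the larger errors by
$$
z_i(n)=\Pi_i(0,n)\,x_i(0)\,\mathbf 1\{|x_i(0)|\ge C_1L\varepsilon\},\qquad R_n=\Big(\sum_i|z_i(n)|^p\Big)^{1/p}.
$$
Since $q<p$,
$$R_0^p\le\int_0^1ph^{p-1}(C_1/h)^q\,dh=:C_2<\infty .$$
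Let $a$ be a model with $|x_a(0)|=1$. For small $\varepsilon$, Lemma 2(a) gives constants $b_n'$ with
$$
\max_i|x_i(n)-z_i(n)|\le b_n'\varepsilon,\qquad R_n\ge|z_a(n)|\ge B^{-n}. \tag{8}
$$

The next lemma is the only place where the selection rule (4) is used.

**Lemma 8 (Seeding).** For every $L'\ge1$ there are constants $n_0\ge1$ and $c>0$ with the following property. For small $\varepsilon$ and every sparse state, with probability at least $c$ there is a time $s\le n_0$ at which at least $cK$ models satisfy $|x_i(s)|\ge L'\varepsilon R_s$.

*Proof:* **Step 1 (A word that exposes the leader).** We first find a word $W_1,\dots,W_\ell$ and $c_1>0$ with
$$\max_{1\le k\le\ell}|PW_k\cdots W_1x|\ge c_1|x|\quad\text{for all }x.$$
For any nonempty word, the vectors for which the left side vanishes form a subspace. If it contains some $x\ne0$, apply Lemma 3(a) with $T=P$ to the current image of $x$, and append the resulting word. The subspace loses a dimension. After at most $d$ extensions it is zero, and compactness gives $c_1$.

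Put $c_2=c_0B^{-d}$, choose an integer $J\ge2L'+2L'/c_2+1$, and let $T$ be the product of $J$ repetitions of this word. Given a unit vector $z$, precede these repetitions by the word from Lemma 3(a) for $T$ and $z$. The result has length $n\le n_1:=d+J\ell$. Its partial products $Q_1,\dots,Q_n$ satisfy
$$
|Q_nz|\ge c_2\|Q_n\|,\qquad |PQ_kz|\ge\beta:=c_1B^{-n_1}\ \text{ for at least }J\text{ indices }k. \tag{9}
$$
Below, $\rho\in(0,1)$ is a constant chosen small in terms of these quantities. Constants in $O(\cdot)$ do not depend on $\rho$, and $\varepsilon\le\rho$ is chosen small last.

**Step 2 (One model takes the lead).** Since $u>\lambda_p$, there is a multiple $t'$ of $m$ with
$$4C_2\,\mathbb E\|\Pi_{t'}\|^p\le\rho^pe^{put'}.$$
By (6), the event $\mathcal E=\{|z_a(t')|\ge e^{ut'}\}$ has probability at least $(2\theta)^{t'/m}$. Assumption 2 gives, for $i\ne a$,
$$\mathbb E\big[\mathbf 1_{\mathcal E}|z_i(t')|^p\big]\le\Big(\mathbb P(\mathcal E)\,\mathbb E\|\Pi_{t'}\|^p+\frac{t'B^{pt'}}K\Big)|z_i(0)|^p .$$
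Since $K\ge\varepsilon^{-p}$, the second term in parentheses is at most the first when $\varepsilon$ is small. Sum over $i$ and apply Markov's inequality conditionally on $\mathcal E$. With probability at least $\mathbb P(\mathcal E)/2$,
$$
\sum_{i\ne a}|z_i(t')|^p\le\rho^p|z_a(t')|^p. \tag{10}
$$

Condition on a history satisfying (10). Measure time from $t'$, and rescale so that $z:=z_a(0)$ is a unit vector. By (8), we may assume $\max_i|x_i(k)-z_i(k)|\le\rho$ for all $k\le n_1$. For small $\rho$, we then have $M_0\le2$ and $R_0\le2$.

Let $\mathcal I=\{i:|x_i(0)|<2L'\varepsilon\}$, so that $a\notin\mathcal I$. If $|\mathcal I|\le K/2$, the conclusion already holds. Assume therefore that $|\mathcal I|>K/2$.

**Step 3 (Models that repeat the leader's history).** Take the word of Step 1 for this $z$. Say that a model *copies* the word if each of its next $n$ matrices is within $\rho$ of the corresponding letter. The support of $\mu$ is compact, so this has probability at least some $\pi_0>0$ independent of $z$. By Lemma 2(c), at least $\pi_0K/4$ members of $\mathcal I$ copy the word with probability tending to one. Hence, with probability at least $\pi_0/2$, this happens and $a$ also copies the word.

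On this event, (3) and (10) give, for $1\le k\le n$,
$$y_a(k)=Q_kz+O(\rho),\qquad y_j(k)=O(\rho)\quad(j\ne a).$$
Likewise, $z_a(n)=Q_nz+O(\rho)$ and $\sum_{j\ne a}|z_j(n)|^p=O(\rho^p)$. Since $|Q_nz|\ge B^{-n_1}$, we obtain $R_n\le2|Q_nz|$ for small $\rho$.

At each of the $J$ indices in (9), and for $i,j\ne a$,
$$|P(y_a-y_i)|\ge\beta-O(\rho),\qquad |P(y_j-y_i)|=O(\rho).$$
By (4), every model $i\neq a$ chooses $a$ in these rounds.

Let $i\in\mathcal I$ copy the word. Lemma 2(a) gives $x_i(k)=O(\varepsilon)$ for $k\le n$, so (1) and (3) yield
$$x_i(k)=Q_kQ_{k-1}^{-1}x_i(k-1)+\varepsilon\,\mathbf 1\{j_k(i)=a\}\,Q_kz+O(\rho\varepsilon),$$
where $Q_0=I$. Every contribution from $a$ is carried to the same final vector $\varepsilon Q_nz$. If $i$ chooses $a$ in $J_i\ge J$ rounds, then
$$x_i(n)=Q_nx_i(0)+\varepsilon J_iQ_nz+O(\rho\varepsilon).$$
By (9) and the choice of $J$,
$$|x_i(n)|\ge\varepsilon|Q_nz|\big(J-2L'/c_2-O(\rho)\big)\ge2L'\varepsilon|Q_nz|\ge L'\varepsilon R_n .$$
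The lemma follows with $n_0=t'+n_1$ and $c=\pi_0(2\theta)^{t'/m}/4$. $\square$

**Lemma 9 (Lower bound).** For all sufficiently small $\varepsilon$ and all $K\ge\varepsilon^{-p}$, almost surely $\liminf_tt^{-1}\log M_t\ge v$.

*Proof:* We verify the hypothesis of Lemma 5. In a crowded state, take $\sigma=t+\tau$ from Lemma 7. The expected gain is at least one. This also shows that $\tau>0$, since the event $\tau=0$ is decided at time $t$.

In a sparse state, use the normalization preceding (8). Since $u>\lambda_p$, we can choose $L_0\ge1$ with
$$\sum_{n\ge0}e^{-pun}\,\mathbb E\|\Pi_n\|^p\le L_0^p/2 .$$
Apply Lemma 8 with $L'=2LL_0$. If its event does not occur, set $\sigma=n_0$. Otherwise, let $s$ be the first time at which it occurs. Apply Lemma 7 at time $s$ with $h=L'\varepsilon R_s$ and $S=cK$, and set $\sigma=s+\tau$. By (7),
$$
\Gamma(0,\sigma)\ge\log R_s-vs+\min\big\{(u-v)\tau,\ \log\big(\varepsilon(cK)^{1/q}\big)\big\}-Y. \tag{11}
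$$

Fix a large integer $n_2$. For small $\varepsilon$, we have
$$\log\big(\varepsilon(cK)^{1/q}\big)\ge(u-v)n_2,\qquad k^*m>n_2,\qquad M_n\le2R_n\ \ (n\le n_0+n_2).$$
The first two inequalities follow from $K\ge\varepsilon^{-p}$ and $q<p$, and the third follows from (8). In particular, $\tau>0$.

By Markov's inequality and the choice of $L_0$, with conditional probability at least $1/2$ we have $R_{s+n}\le L_0e^{un}R_s$ for all $n$. In that case $L\varepsilon M_{s+n}\le he^{un}$ for all $n\le n_2$, and hence $\tau>n_2$.

The minimum in (11) is always nonnegative. By (5) and (8), both $\log R_s-vs$ and the gain without seeding are at least $-Cn_0$. Consequently,
$$\mathbb E\,\Gamma(0,\sigma)\ge-Cn_0-C_*+\tfrac c2(u-v)n_2 .$$
None of $C,n_0,C_*,c$ depends on $n_2$, so the right side is positive for large $n_2$. All the stopping rules last at most $n_0+C\log K$ rounds, and Lemma 5 applies. $\square$

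### D. The Stability Theorem

Lemmas 1–9 yield the following result for the original, nonlinear algorithm.

**Theorem 1.** Let Assumptions 1–3 hold, and let $\delta>0$. There is $\varepsilon_0>0$, depending only on $\mu$, $P$ and $\delta$, such that the following holds for all $\alpha\in[1-\varepsilon_0,1)$ and all $K\ge2$. Put
$$
p=\frac{\log K}{\log(1/(1-\alpha))},\qquad
\lambda=\begin{cases}\lambda_p&\text{for lowest similarity},\\ \lambda_0&\text{for in-order and highest similarity}.\end{cases}
$$

(i) If $\lambda<-\delta$, then $w^\star$ is attracting. If $\lambda>\delta$, then $w^\star$ is repelling.

(ii) There is $r>0$ such that, from every start with $M_0>0$, almost surely on the event $\sup_tM_t\le r$,
$$\lambda-\delta\le\liminf_{t}\frac{\log M_t}t\le\limsup_{t}\frac{\log M_t}t\le\lambda+\delta .$$
For quadratic losses and Euclidean distance, one may take $r=\infty$.

(iii) For an arbitrary strategy, (ii) holds with the bounds $\lambda_0-\delta$ and $\lambda_p+\delta$. The minimum is attracting if $\lambda_p<-\delta$ and repelling if $\lambda_0>\delta$.

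*Proof:* Consider first the modified process. By Lemma 3, there is a grid $0=p_0<p_1<\dots<p_g=\infty$, with $g\ge2$, along which $\lambda_q$ increases by at most $\delta/3$ per step. Let $p\in[p_i,p_{i+1})$.

For the general upper bound, apply Lemma 4 with $q=p_{\min(i+2,g)}$, $D=K$ and $v=\lambda_q+\delta/3\le\lambda_p+\delta$. When $q$ is finite, $K\varepsilon^q\le\varepsilon^{p_{i+2}-p_{i+1}}$ is small, as required. For the in-order and highest similarity strategies, take instead $q=p_1$ and $D=3^d$. This gives the upper bound $\lambda_0+\delta$.

Lemma 5 gives the lower bound $\lambda_0-\delta/3$ for every strategy. For lowest similarity, we obtain the lower bound $\lambda_{p_i}-\delta/3\ge\lambda_p-\delta$. It comes from Lemma 9 if $\lambda_{p_i}>\lambda_0$, and from Lemma 5 otherwise. The grid is finite, so one $\varepsilon_0$ serves all $K$.

The original and modified processes agree until $M_t>r$, which proves the rate bounds. For quadratic losses and Euclidean distance, no modification is needed.

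If the lower rate is positive, the modified process is unbounded, so the original process exceeds $r$. If the upper rate $v$ is negative, fix any $r'\in(0,r]$. Lemma 4 shows that $M_t\le r'e^{vt}$ for all $t$ with probability tending to one as $M_0\to0$. Hence $w^\star$ is attracting. $\square$

Theorem 1 shows that $K$ and $\alpha$ act through a single number. For example, $K=(1-\alpha)^{-2}$ makes mean-square stability the almost sure criterion. For $K$ much larger than any fixed power of $1/(1-\alpha)$, the criterion approaches stability along every possible sequence of clients.

## IV. Consequences for Federated Training

We apply Theorem 1 to three research questions (RQs).

**RQ1 (Flatness):** Does FedCross force a minimum to be flat for each group of clients?

**RQ2 (Comparison with FedAvg):** Is FedCross more selective than FedAvg?

**RQ3 (Selection strategies):** Can the strategy alone decide whether a minimum is stable?

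### A. Flatness (RQ1)

**Corollary 1.** In the setting of Theorem 1, suppose that a fraction $\pi$ of the clients have Hessian $H$ at $w^\star$ and run $E$ full-batch steps with learning rate $\eta$. Unless $w^\star$ is repelling under lowest similarity,
$$\|H\|\le\frac{1+(e^{\delta}\pi^{-1/p})^{1/E}}{\eta}.$$

*Proof:* We may assume $\eta\|H\|>1$. The event that $n$ successive clients belong to the group gives
$$\mathbb E\|\Pi_n\|^p\ge\pi^n(\eta\|H\|-1)^{pEn}.$$
Combine this with $\lambda_p\le\delta$. $\square$

As $p\to\infty$ and $\delta\to0$, the bound becomes $2/\eta$, the threshold for that group training alone. The criterion $\lambda_0<0$ gives no such bound when $\pi<1$. In one dimension $\lambda_0=\mathbb E\log|A|$, which is negative for any given $H$ if the other clients have curvature close enough to $1/\eta$.

### B. Comparison with FedAvg (RQ2)

With full participation and full batches, linearized FedAvg multiplies the error by $\mathbb EA$. Let $\lambda_{\rm avg}$ be the logarithm of the spectral radius of this matrix.

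**Corollary 2.** In the setting of Theorem 1, if $K(1-\alpha)\ge1$ and $\lambda_{\rm avg}>\delta$, then $w^\star$ is repelling under lowest similarity. Conversely, for every $p<1$ there is a quadratic problem with $\lambda_p<0<\lambda_{\rm avg}$.

*Proof:* The condition $K(1-\alpha)\ge1$ means $p\ge1$. Since $\|(\mathbb EA)^n\|\le\mathbb E\|\Pi_n\|$, we have $\lambda_{\rm avg}\le\lambda_1\le\lambda_p$.

For $p<1$, take a nonconstant positive scalar $A$ with two values, scaled so that $(\mathbb EA^p)^{1/p}<1<\mathbb EA$. Two local steps realize any positive multiplier as $(1-\eta h)^2$. $\square$

The CIFAR experiments of [1] use $K=10$ and $\alpha=0.99$, so $p=1/2$. The converse can be seen at exactly these values. Take $N=10$ quadratic clients and $E=2$, with $\eta H=5I$ for one client and $\eta H=0.9I$ for the other nine. The multipliers are $16$ and $0.01$, so FedAvg multiplies the error by $1.609$ per round. For any FedCross strategy, $Z_t=\sum_i|x_i(t)|^{1/2}$ satisfies
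$$\mathbb E[Z_{t+1}\mid\mathcal F_t]\le(\sqrt{0.99}+9\sqrt{0.01})(0.1\cdot4+0.9\cdot0.1)\,Z_t\le0.93\,Z_t .$$
Thus FedCross converges almost surely to a minimum that is too sharp for FedAvg.

### C. Selection Strategies (RQ3)

Return to the example of Section I, realized by $E=1$ and $\eta h\in\{10,\,0.3\}$. Let $\alpha\to1$ with $p\to1/2$. Table I gives the limiting rates. Only lowest similarity rejects the minimum.

**Table I. Stability of the motivating example.**

| Method | Exponent | Value | Outcome |
|---|---|---|---|
| FedAvg | $\lambda_{\rm avg}$ | $-1.31$ | attracting |
| FedCross, in-order | $\lambda_0$ | $-0.10$ | attracting |
| FedCross, highest similarity | $\lambda_0$ | $-0.10$ | attracting |
| FedCross, lowest similarity | $\lambda_{1/2}$ | $+0.10$ | repelling |

This example and that of Corollary 2 extend to cosine similarity. Take $d=2$ and replace the two Hessians $hI$ by nearby non-commuting symmetric matrices. These have no common eigenvector, so Assumption 3 holds. Each matrix stretches every vector by nearly its original scalar factor, so the signs of the exponents are unchanged.

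### D. Discussion

#### 1) Over-parameterized least squares

If all middleware models start at one point, they remain in $w^\star+U$. Here $U$ is the span of the features, and $w^\star$ is the interpolating solution nearest to the start. If Assumption 3 holds on $U$ and $\dim U\ge2$, the proofs apply with $P$ restricted to $U$ and in-degree bound $3^{\dim U+1}$.

#### 2) Limitations

Theorem 1 is asymptotic in $\alpha$. Its threshold $\varepsilon_0$ depends on the client law and the dimension, and we do not claim that $\alpha=0.99$ meets it for a given network. The theorem also requires a shared minimum. Curved manifolds of minima, which occur in deep networks, are not covered, because differences between models along flat directions can control the selection. We report no experiments, and our results concern stability rather than test accuracy.

## V. Conclusions

This paper determined which shared minima are stable under FedCross when cross-aggregation is weak. The in-order and highest similarity strategies inherit the almost sure stability criterion of a single model. The lowest similarity strategy enforces moment stability of order $\log K/\log(1/(1-\alpha))$, the strictest criterion that any choice of collaborators can produce. This gives a precise form to the flatness motivation of FedCross and shows that whether it is always as selective as FedAvg depends on $K(1-\alpha)$.
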